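# The least possible bias of an estimator of normal variance when the mean vector lies in an ellipsoid

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $y_1,\dots,y_n$ be independent $N(\mu_i,\sigma^2)$ variables with $\sum\lambda_i\mu_i^2\le r\sigma^2$, where $r>0$ and the $\lambda_i\ge0$ (not all zero) are known. We show that the least maximum relative bias among all estimators of $\sigma^2$ is exactly $r/(r+2\sum\lambda_i)$, and that only $\sum\lambda_iy_i^2/(\sum\lambda_i+r/2)$ attains it. When $\mu/\sigma$ is confined to an arbitrary compact set, the least maximum bias is given by a Brownian exit time. Among convex bodies symmetric about the origin, a quadratic form attains it only for ellipsoids. The method also gives two results on the minimax risk among all estimators under relative quadratic loss. For given $n$ and $r/\sum\lambda_i$, the sphere is the ellipsoid of least minimax risk. When $r^2$ is large compared with $(\max\lambda_i)\sum\lambda_i$, the first two terms of the minimax risk are found, uniformly in $n$.

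*Mathematics Subject Classification*: Primary 62C20; Secondary 62F10, 62G08, 60J65.

*Key words and phrases*: minimax bias, quadratic estimator, heat equation, square root boundary, successive differences.

## 1. Introduction

Suppose that $y=(y_1,\dots,y_n)'$ has the distribution $N(\mu,\sigma^2I)$, and that the unknown parameters are tied by

$$\sum_{i=1}^n\lambda_i\mu_i^2\le r\sigma^2. \tag{1}$$

Here $0\le\lambda_1\le\dots\le\lambda_n$, $\lambda_n>0$ and $r>0$ are known. We write $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$, $T=\sum\lambda_i$ and $T_2=\sum\lambda_i^2$. After an orthogonal transformation, (1) covers every nonzero nonnegative definite quadratic form in $\mu$.

The model comes from the treatment of spline smoothing by Speckman [19]. Buckley-Eagleson-Silverman [4] found the minimax estimator of $\sigma^2$ among quadratic forms that are unbiased at $\mu=0$. Fujioka [7] took the $\lambda_i$ positive and enlarged this class to

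$$\frac{\sum q_jy_j^2}{\sum q_j(1+x/\lambda_j)}, \tag{2}$$

where the constant $x$ moves the zeros of the bias away from the origin. He solved the minimax problem in this class for small $x$, under a balance condition on the $\lambda_i$. His solution tends to $\sum\lambda_jy_j^2/(T+nx)$ as $r\to\infty$. For $\Lambda=I$ he also optimized over $x$, and obtained $\sum y_j^2/(n+2+r/2)$.

Each of these estimators is biased somewhere on (1). We ask how much of the bias is due to the quadratic form, and how much is forced by the model. For a sphere, invariance under rotations and dilations reduces the problem to multiples of $\sum y_j^2$. For other ellipsoids an infinite-dimensional class remains. The parameter is identifiable and we put no limit on the variance of the estimator, so one might expect nonquadratic corrections to remove most of the bias. In fact they remove none of it. The least maximum relative bias is

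$$b=\frac{r}{r+2T}, \tag{3}$$

and the only estimator attaining it has Fujioka's limiting form, with $nx=r/2$. A companion statement gives the mean square successive difference of von Neumann-Kent-Bellinson-Hart [20] and Rice [16] an exact optimality property among all estimators that are unbiased at $\mu=0$.

In related variance problems, the lower bounds over all estimators known to us determine rates of convergence. See Wang-Brown-Cai-Levine [21] for fixed designs, Shen-Gao-Witten-Han [17] and Aronow-Lopatto [2] for random designs, and Kotekal [12] for bounded means. Donoho-Nussbaum [6] studied minimax quadratic estimation of a quadratic functional when the variance is known. The bounds of Low [14] and Derumigny-Schmidt-Hieber [5] trade bias against variance, whereas (3) holds however large the variance may be.

The usual device for lower bounds, as in [21] and [12], is to hide part of the noise in the mean by a nearly normal prior. A normal prior violates the constraint and has to be modified, which introduces an error. We instead transfer noise to the mean along a Brownian path, and stop when equality is reached in (1). This introduces no error.

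Several ingredients are classical. The connection between unbiased estimation and the heat equation goes back to Kolmogorov [11]. Exit times through square root boundaries were studied by Breiman [3] and Shepp [18]. Our bias formula is a parabolic relative of the description of best harmonic approximation by Hayman-Kershaw-Lyons [8]. The use of an information inequality to prove minimaxity is due to Hodges-Lehmann [9].

In § 2 we give the mixture representation, and in § 3 we derive (3) from it. In § 4 the least maximum bias is found for every compact constraint on $\mu/\sigma$. In § 5 we turn to the loss used in [7], and prove that Fujioka's value for the sphere is a sharp lower bound over all estimators and all ellipsoids with the same $n$ and $r/T$. In § 6 the minimax risk among all estimators is shown to be

$$b^2\Big[1+\{8+16b+o(1)\}\frac{T_2}{r^2}\Big]\qquad\text{as }\lambda_nT/r^2\to0,$$

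uniformly in $n$ and $\Lambda$. Special cases are collected in § 7. The results on bias are exact, but we do not determine the exact minimax risk when the positive $\lambda_i$ are unequal.

## 2. A mixture representation

Put $t=\sigma^2$, and let $Z$ denote a standard normal vector. For a nonempty set $K\subset\mathbf R^n$ let

$$\Theta(K)=\{(\mu,t)\mid t>0,\ \mu/\sqrt t\in K\}.$$

For $K=\{\theta\mid\theta'\Lambda\theta\le r\}$ we write simply $\Theta$, and we put $\partial\Theta=\{(\mu,t)\mid t>0,\ \mu'\Lambda\mu=rt\}$.

An estimator is any real Borel function $\delta(y)$, and estimators that agree almost everywhere are identified. Its mean function and risk are

$$U(\mu,t)=\mathrm E\,\delta(\mu+\sqrt tZ),\qquad \mathrm{RL}(\delta;\mu,t)=\mathrm E\{\delta(\mu+\sqrt tZ)/t-1\}^2 .$$

DEFINITION 1. The *maximum bias* of $\delta$ is $\sup_{\Theta(K)}|U(\mu,t)/t-1|$, taken to be infinite if $\delta$ fails to be integrable at some point of $\Theta(K)$. Its infimum over all estimators is the *minimax bias* $B^*(K)$. The *minimax risk* for the ellipsoid is $R^*=\inf_\delta\sup_\Theta\mathrm{RL}(\delta;\mu,t)$.

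Randomization lowers neither quantity, as is seen by conditioning on $y$.

An estimator integrable throughout $\Theta(K)$ is integrable at every $(\mu,t)$, because a normal density is bounded by a multiple of any normal density with larger $t$. Its mean function is then smooth and satisfies $\partial_tU=\frac12\Delta U$.

We call $\delta$ *equivariant* if $\delta(cy)=c^2\delta(y)$ almost everywhere for each $c>0$. In that case $U(\mu,t)=t\,u(\mu/\sqrt t)$ with $u=U(\cdot,1)$, and the heat equation becomes

$$Lu:=\Delta u+\theta'\nabla u-2u=0. \tag{4}$$

The next lemma shows that every distribution in the model is a mixture of distributions on $\partial\Theta$.

LEMMA 1. *Let $(\mu_0,t_0)\in\Theta$, and let $W$ be a standard Brownian motion starting at $\mu_0$. Put*

$$\tau=\inf\{s\ge0\mid W_s'\Lambda W_s\ge r(t_0-s)\},\qquad M=W_\tau,\qquad S=t_0-\tau .$$

(i) *Almost surely $(M,S)\in\partial\Theta$. Given $(M,S)$, the vector $W_{t_0}$ has the distribution $N(M,SI)$. Hence every mean function satisfies $U(\mu_0,t_0)=\mathrm E\,U(M,S)$.*

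(ii) *A mean function that is nonnegative on $\partial\Theta$ is nonnegative on $\Theta$.*

(iii) *If $(\mu_0,t_0)=(0,1)$, then $\mathrm ES=h$ and $\mathrm E\,MM'=(1-h)I$, where $h=T/(T+r)$.*

PROOF. Since $W_{t_0}'\Lambda W_{t_0}>0$ almost surely, continuity gives $\tau<t_0$ and $M'\Lambda M=rS$. The rest of (i) is the strong Markov property, and (ii) follows from (i). Applying (i) to $y'\Lambda y$ gives $T=(r+T)\mathrm ES$. Applying it to the entries of $yy'$ gives $I=\mathrm E\,MM'+(\mathrm ES)I$. ∎

## 3. Minimax bias for an ellipsoid

THEOREM 1. *Assume (1).*

(i) *The minimax bias is $b=r/(r+2T)$. The only estimator attaining it is*

$$\delta_0=\frac{\sum\lambda_iy_i^2}{T+r/2}.$$

(ii) *Among estimators that are unbiased when $\mu=0$, the least maximum bias is $r/T$. The only estimator attaining it is $\sum\lambda_iy_i^2/T$, which does not depend on $r$.*

(iii) *The family $\{N(\mu,tI)\mid(\mu,t)\in\partial\Theta\}$ is complete. In particular, $\sum\lambda_iy_i^2/(T+r)$ is the only estimator that is unbiased on $\partial\Theta$.*

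PROOF. We first prove the following claim. If $g$ has a mean function $G$ with $G\ge0$ on $\partial\Theta$ and $G(0,1)\le0$, then $g=0$ almost everywhere.

By Lemma 1 (ii), $G\ge0$ on $\Theta$, and so $G(0,1)=0$. For small $\eta>0$ the cylinder $\{|\mu|\le\eta,\ 1/2\le t\le1\}$ lies in $\Theta$. By the strong maximum principle for the heat equation, $G$ vanishes on this cylinder. Thus the two-sided Laplace transform of $g(y)e^{-|y|^2/2}$ vanishes near the origin, and the claim follows.

(i) The relative bias of $\delta_0$ is $(\mu'\Lambda\mu/t-r/2)/(T+r/2)$. It lies in $[-b,b]$, equals $-b$ at $\mu=0$, and equals $b$ on $\partial\Theta$. If $\delta$ has maximum bias at most $b$, the claim applies to $g=\delta_0-\delta$, and hence $\delta=\delta_0$.

(ii) The relative bias of $y'\Lambda y/T$ lies in $[0,r/T]$, vanishes at $\mu=0$, and equals $r/T$ on $\partial\Theta$. If $\delta$ is unbiased at $\mu=0$ and has maximum bias at most $r/T$, the claim applies to $g=y'\Lambda y/T-\delta$.

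(iii) If $G=0$ on $\partial\Theta$, then $G(0,1)=0$ by Lemma 1 (i), and the claim gives $g=0$. ∎

REMARK 1. The mean of a quadratic form depends only on the first two moments of $y$. The least values in (i) and (ii) therefore remain the same if the standardized errors range over any class of laws with mean zero and covariance $I$ that contains the normal law. In connection with (iii), completeness for the univariate normal family with a constant coefficient of variation was considered by Yao-Iyer [22].

## 4. Minimax bias for a compact set

In this section $K$ is any nonempty compact subset of $\mathbf R^n$. Let $\Omega$ be the union of the unbounded components of $\mathbf R^n\setminus K$. For a Brownian motion $W$ starting at $\theta\in K$, put

$$X_s=\frac{W_s}{\sqrt{1-s}},\qquad \tau_K=\inf\{s\in[0,1)\mid X_s\in\Omega\},\qquad \bar\tau=\sup_{\theta\in K}\mathrm E_\theta\tau_K .$$

Almost surely $|X_s|\to\infty$ as $s\to1$, so that $\tau_K<1$. Since $\partial\Omega\subset K$, we also have $X_{\tau_K}\in K$.

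We need the approximation theorem of Lax [13] and Malgrange [15]. Let $L$ be an elliptic operator on $\mathbf R^n$ with real analytic coefficients, and let $F$ be a compact set whose complement has no bounded component. The theorem states that every solution of $Lv=0$ in a neighbourhood of $F$ is a uniform limit on $F$ of solutions defined on all of $\mathbf R^n$.

LEMMA 2. *Let $F$ be as above, and let $v$ solve (4) in a neighbourhood of $F$. Then $v$ is a uniform limit on $F$ of functions $\mathrm E\,\delta(\theta+Z)$ with $\delta$ continuous and equivariant.*

PROOF. By the theorem just quoted we may assume that $v$ solves (4) on $\mathbf R^n$. If $n=1$, the solution space has dimension two and is spanned by the means of $y^2$ and $y|y|$.

Let $n\ge2$. Since $v$ is smooth, its expansion in spherical harmonics converges uniformly on compact sets. It therefore suffices to treat one term $\phi(|\theta|)Y(\theta/|\theta|)$, where $Y$ is a spherical harmonic of degree $l$. The coefficient $\phi$ is bounded near zero and satisfies

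$$\phi''(s)+\Big(\frac{n-1}s+s\Big)\phi'(s)-\Big(\frac{l(l+n-2)}{s^2}+2\Big)\phi(s)=0 .$$

The exponents at the regular singular point $s=0$ are $l$ and $2-n-l$, with a logarithmic solution when they coincide. Hence the solutions bounded near zero form a one-dimensional space.

Now take $\delta(y)=|y|^2Y(y/|y|)$. By the Funk-Hecke formula, $\mathrm E\,\delta(\theta+Z)=\phi_l(|\theta|)Y(\theta/|\theta|)$ for some $\phi_l$. By (4), $\phi_l$ belongs to the space just described. It is not zero, because $\phi_l(s)/s^2\to1$ as $s\to\infty$. Thus $\phi$ is a multiple of $\phi_l$. ∎

THEOREM 2. (i) *For every nonempty compact set $K$,*

$$B^*(K)=\frac{\bar\tau}{2-\bar\tau}.$$

(ii) *Let $K$ be a compact convex set with nonempty interior, symmetric about the origin. Then $\bar\tau=\mathrm E_0\tau_K$. A quadratic form in $y$ attains $B^*(K)$ if and only if $K$ is an ellipsoid.*

PROOF. (i) Let $\delta$ have maximum bias $\beta<\infty$. For $\theta\in K$ the strong Markov property gives

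$$1-\beta\le U(\theta,1)=\mathrm E_\theta U(W_{\tau_K},1-\tau_K)\le(1+\beta)(1-\mathrm E_\theta\tau_K). \tag{5}$$

Hence $\beta\ge\bar\tau/(2-\bar\tau)$.

For the reverse inequality put $F=\mathbf R^n\setminus\Omega$. Choose a decreasing sequence of bounded open sets $D_j$ with smooth boundaries and with intersection $F$. The zero order coefficient of $L$ is negative, so there is a classical solution of $Lv_j=0$ in $D_j$ with $v_j=1$ on $\partial D_j$.

Let $\tau_j$ be the exit time of $X$ from $D_j$. The function $t\,v_j(\mu/\sqrt t)$ solves the heat equation, and so $(1-s)v_j(X_s)$, stopped at $\tau_j$, is a bounded martingale. Therefore

$$v_j(\theta)=1-\mathrm E_\theta\tau_j\in(0,1].$$

We have $\tau_j\ge\tau_K$ because $\partial D_j\subset\Omega$. If $X_s\in\Omega$, then $\tau_j\le s$ for all large $j$. Thus $\tau_j\downarrow\tau_K$, and the continuous functions $v_j$ increase on $K$ to $1-\mathrm E_\theta\tau_K$.

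Put $m_j=\min_Kv_j$. Clearly $\lim m_j\le1-\bar\tau$. The sets $\{\theta\in K\mid v_j(\theta)\le\lim_i m_i\}$ are nested, nonempty and compact, so they have a common point. This shows that $\lim m_j=1-\bar\tau$.

On $K$, the function $2v_j/(1+m_j)$ differs from $1$ by at most $(1-m_j)/(1+m_j)$. By Lemma 2, $B^*(K)\le(1-m_j)/(1+m_j)$. Letting $j\to\infty$ proves (i).

(ii) For $0<s<1$, the event $\{\tau_K\ge s\}$ says that $W_q\in\sqrt{1-q}\,K$ for all rational $q\in[0,s)$. Anderson's inequality [1] states that a centred normal law gives a symmetric convex set at least as much mass as any translate of that set. Apply it to finitely many $q$ and pass to the limit. This gives $\mathrm P_\theta(\tau_K\ge s)\le\mathrm P_0(\tau_K\ge s)$, and hence $\bar\tau=\mathrm E_0\tau_K>0$.

Suppose that $y'Qy$ attains $\beta=B^*(K)$. Then both inequalities in (5) are equalities at $\theta=0$. Since $u(\theta)=\operatorname{tr}Q+\theta'Q\theta$, it follows that $\operatorname{tr}Q=1-\beta$ and $X_{\tau_K}'QX_{\tau_K}=2\beta$ almost surely.

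The law of $X_{\tau_K}$ has support $\partial K$. Indeed, for $z\in\partial K$ the process $X$ has positive probability of staying within any given distance of the path $4sz$, $0\le s\le1/2$, and it then leaves $K$ near $z$. Thus $\theta'Q\theta=2\beta>0$ on $\partial K$, and $K=\{\theta\mid\theta'Q\theta\le2\beta\}$. The converse is Theorem 1. ∎

The formula simplifies in high dimensions. Write $\|\cdot\|_K$ for the norm with unit ball $K$.

PROPOSITION 1. *Let $K_n\subset\mathbf R^n$ be sets as in Theorem 2 (ii). Suppose that $\|Z\|_{K_n}/a_n\to1$ in probability for some constants $a_n>0$. Then $(1+2a_n^2)B^*(K_n)\to1$.*

PROOF. Put $s_n=1/(1+a_n^2)$, start $W$ at the origin, and drop the subscript $K_n$. Let $s=cs_n$. If $0<c<1$, then $(1-s)/s\ge a_n^2/c$, and Lévy's inequality gives

$$\mathrm P(\tau<s)\le2\,\mathrm P(\|W_s\|^2>1-s)\le2\,\mathrm P(\|Z\|^2>a_n^2/c)\to0 .$$

If $c>1$, then $(1-s)/s\le a_n^2/c$, and so $\mathrm P(\tau>s)\le\mathrm P(\|Z\|^2\le a_n^2/c)\to0$. Hence $\tau/s_n\to1$ in probability.

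For an integer $j\ge1$, the event $\tau>9js_n$ is possible only when $a_n^2>8$. It forces $j$ independent increments of $W$, each over a time $9s_n$, to have norm at most $2$. Its probability is therefore at most $\mathrm P(\|Z\|^2\le a_n^2/2)^j$, which is at most $2^{-j}$ for large $n$. So $\tau/s_n$ is uniformly integrable, and $\bar\tau/s_n\to1$. Since $s_n/(2-s_n)=1/(1+2a_n^2)$, Theorem 2 gives the result. ∎

## 5. Bounds for the minimax risk

We return to the constraint (1). The next lemma is an instance of the Hunt-Stein principle (see Kiefer [10]). A proof is included because we need the minimum to be attained.

LEMMA 3. *There is an equivariant estimator with maximum risk $R^*$ that depends only on those $y_i$ for which $\lambda_i>0$.*

PROOF. For $R>R^*$, the estimators with maximum risk at most $R$ form a nonempty bounded convex subset of $L^2(N(0,I))$. This set is closed by Fatou's lemma, and hence weakly compact. Intersecting over $R$ shows that the set $\mathcal C$ of minimax estimators is nonempty, convex and weakly compact.

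The maps $\delta\mapsto c^{-2}\delta(c\,\cdot+a)$, with $c>0$ and $\Lambda a=0$, are affine and preserve $\mathcal C$. They are weakly continuous on $\mathcal C$, since the weak topology on a bounded set is generated by integrals against continuous functions of compact support.

By the Markov-Kakutani theorem, the translations have a nonempty compact convex set of common fixed points in $\mathcal C$. The dilations preserve this set, and a second application of the theorem gives the required estimator. ∎

In the proofs of lower bounds we may therefore delete the coordinates with $\lambda_i=0$, so that the ellipsoid is compact.

We have $\mathrm E\,\delta Z=\sqrt t\,\nabla U$ and $\mathrm E\,\delta(ZZ'-I)=t\nabla^2U$, where $\delta$ is evaluated at $\mu+\sqrt tZ$. Bessel's inequality for Hermite polynomials thus gives

$$\mathrm{RL}(\delta;\mu,t)\ge\Big(\frac Ut-1\Big)^2+\frac{|\nabla U|^2}t+\frac12\|\nabla^2U\|_F^2 , \tag{6}$$

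where $\|\cdot\|_F$ is the Frobenius norm. Equality holds only for polynomials of degree at most two.

For $\nu,\gamma>0$ define

$$\rho(\nu,\gamma)=\frac{(2+\nu\gamma/2)^2+2\nu}{(\nu+2+\nu\gamma/2)^2}.$$

For an integer $\nu$, this is the maximum risk of Fujioka's estimator for the sphere $|\mu|^2\le\nu\gamma\sigma^2$ in $\mathbf R^\nu$.

THEOREM 3. *Assume (1). Let $k$ be the number of positive $\lambda_i$, and put $d=T/\lambda_n$. Then*

$$\rho(k,r/T)\le R^*\le\rho(d,r/T).$$

*The first inequality is an equality if and only if the positive $\lambda_i$ are all equal.*

PROOF. For the upper bound put $\gamma=r/T$ and $c=1/(d+2+d\gamma/2)$, and use the estimator $c\,y'\Lambda y/\lambda_n$. With $p=\mu'\Lambda\mu/(\lambda_nt)\in[0,d\gamma]$, its risk is at most

$$\{c(d+p)-1\}^2+c^2(2d+4p). \tag{7}$$

This is strictly convex in $p$, and equals $\rho(d,\gamma)$ at both $p=0$ and $p=d\gamma$. The upper bound follows. If the positive $\lambda_i$ are equal, then $d=k$ and the two bounds coincide.

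It remains to show that $R^*\le\rho(k,\gamma)$ implies both $R^*=\rho(k,\gamma)$ and equality of the positive $\lambda_i$. By Lemma 3 we may assume $k=n$. Multiplying $\Lambda$ and $r$ by a constant, we may also assume $T=n$. From now on put

$$c=\frac1{n+2+r/2},\qquad \rho=\rho(n,r/n)=(1-nc)^2+2nc^2.$$

Let $\delta$ be the estimator of Lemma 3, and suppose that $R^*\le\rho$. By (6),

$$\mathrm{RL}(\delta;\theta,1)\ge(u-1)^2+|\nabla u|^2+\frac{(\Delta u)^2}{2n}. \tag{8}$$

At the origin (4) gives $\Delta u=2u$. Hence $\psi(u(0))\le\rho=\psi(nc)$, where $\psi(m)=(m-1)^2+2m^2/n$. The function $\psi$ is strictly decreasing for $m\le n/(n+2)$, and $nc<n/(n+2)$. Therefore $u(0)\ge nc$.

We compare $u$ with

$$v(\theta)=c\Big(n+\frac{4|\theta|^2+r\,\theta'\Lambda\theta}{r+4}\Big),$$

which is the mean of $c\,y'(4I+r\Lambda)y/(r+4)$ at $(\theta,1)$. It satisfies $Lv=0$, $v(0)=nc$ and $\Delta v=2nc$. Let $\kappa$ be the maximum of $u/v$ on $\{\theta'\Lambda\theta=r\}$. By Lemma 1 (ii), $w=\kappa v-u$ is nonnegative on the ellipsoid. In particular $\kappa\ge u(0)/(nc)\ge1$.

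Fix a boundary point $\theta$ at which the maximum is attained. There $w=0$ and $\theta'\nabla w\le0$, so that $\Delta w\ge0$ by (4). At this point, then,

$$u=\kappa v,\qquad \Delta u\le2\kappa nc. \tag{9}$$

Put $\beta=c(r/2-2)$, and insert in (8) the three inequalities

$$(u-1)^2\ge2\beta(u-1)-\beta^2,\qquad |\nabla u|^2\ge4c\,\theta'\nabla u-4c^2|\theta|^2,\qquad \frac{(\Delta u)^2}{2n}\ge2c\Delta u-2nc^2 .$$

Using $\theta'\nabla u=2u-\Delta u$ and then (9), we obtain

$$\begin{aligned}
\mathrm{RL}(\delta;\theta,1)&\ge c(r+4)u-2c\Delta u-4c^2|\theta|^2-2\beta-\beta^2-2nc^2\\
&\ge\kappa c^2(nr+r^2+4|\theta|^2)-4c^2|\theta|^2-2\beta-\beta^2-2nc^2\\
&=\rho+(\kappa-1)c^2(nr+r^2+4|\theta|^2).
\end{aligned}$$

The last step uses $2\beta=c^2(r-4)(n+2+r/2)$. It follows that $R^*=\rho$, $\kappa=1$ and $u(0)=nc$.

Consequently $\nabla u(0)=0$, and (6) and (8) are equalities at the origin. So $\delta$ is a polynomial of degree two with $\nabla^2u(0)=2cI$, which means that $\delta=c|y|^2$. Its risk is given exactly by (7) with $d=n$ and $p=|\theta|^2$, and this exceeds $\rho$ when $|\theta|^2>r$. Hence $\lambda_1\ge1$. Since $T=n$, all the $\lambda_i$ equal $1$. ∎

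REMARK 2. Put $m=1/(1+2/\nu+\gamma/2)$. The derivative of $\rho(\nu,\gamma)$ with respect to $1/\nu$ is $m^2(6-4m)>0$. Thus $\rho(\nu,r/T)$ decreases strictly in $\nu$, and its limit is $b^2$. In particular, for given $n$ and $r/T$ the sphere is the only ellipsoid of least minimax risk.

## 6. Minimax risk for large $r$

We now evaluate the excess of $R^*$ over $b^2$ in a range where the bias dominates. The letter $C$ denotes absolute constants, not always the same.

ASSUMPTION 1. The quantity $\varepsilon=\lambda_nT/r^2$ is at most $\varepsilon_0$, a sufficiently small positive absolute constant.

Put $V=4b^2T_2/r^2$. Since $T_2\le\lambda_nT$, we have $V\le4\varepsilon b^2$. For the upper bound we use

$$\tilde\delta=\frac{\sum p_iy_i^2}{1+\sum p_i},\qquad p_i=\frac{2\lambda_i}{r+4\lambda_i}.$$

For positive $\lambda_i$ this is of the form (2). Its weights are proportional to $\lambda_iu_i(0)$ in the notation of [7, § 4], although its value of $x$ lies outside the range treated there.

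LEMMA 4. *Under Assumption 1, the maximum risk of $\tilde\delta$ is at most $b^2+(2+4b+C\varepsilon)V$.*

PROOF. At $\theta=\mu/\sqrt t$ the risk is

$$\frac{(\sum p_i\theta_i^2-1)^2+4\sum p_i^2\theta_i^2+2\sum p_i^2}{(1+\sum p_i)^2}.$$

This is convex in $(\theta_1^2,\dots,\theta_n^2)$, and does not involve the coordinates with $\lambda_i=0$. For $\lambda_i>0$ we have $p_ir/\lambda_i+4p_i=2$, so the risk at the end of the $i$th axis equals the risk at the origin. The maximum risk is thus $(1+2\sum p_i^2)/(1+\sum p_i)^2$.

Put $\eta=T_2/r^2\le\varepsilon$. Then $\sum p_i^2\le4\eta$ and $1+\sum p_i\ge1/b-8\eta$. Hence the maximum risk is at most $b^2(1+8\eta)/(1-8b\eta)^2$, and the assertion follows. ∎

For the lower bound, assume as before that all $\lambda_i>0$, and normalize so that $T=1$. Put $\ell=\lambda_n$ and $m=1-b=2/(r+2)$. Then

$$\delta_0=m\,y'\Lambda y,\qquad h=\frac1{1+r},\qquad V=m^2T_2,\qquad \ell^2\le T_2\le\ell=\varepsilon r^2,\qquad \frac\ell r\le\sqrt\varepsilon .$$

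Let $\delta$ be the minimax estimator of Lemma 3. In this section the subscript $0$ on an expectation, variance or covariance refers to $N(0,I)$. Put

$$\Gamma=\operatorname{Cov}_0(\delta,y'\Lambda y)=\operatorname{tr}\{\Lambda\nabla^2u(0)\}.$$

The corresponding covariance for $\delta_0$ is $2mT_2$. The next lemma is a quantitative form of the uniqueness in Theorem 1.

LEMMA 5. *Under Assumption 1, $\Gamma\ge2mT_2(1-C\varepsilon^{1/4})$.*

PROOF. By Lemma 4, $R^*\le b^2+7V$. Hence $|u-1|\le b+4V/b$ on the ellipsoid. Lemma 1 gives $u(0)\le h(1+b+4V/b)$, and $h(1+b)=m$. Therefore

$$|u(0)-m|\le4V/b,\qquad \operatorname{Var}_0\delta\le R^*-\{1-u(0)\}^2\le15V .$$

Let $g=(1+4V/b)\delta_0-\delta$, with mean function $G$. Then $G\ge0$ on $\partial\Theta$, and hence on $\Theta$. Since $\operatorname{Var}_0\delta_0=2V$ and $V\le4\varepsilon b^2$, we have

$$0\le\mathrm E_0g\le8V/b,\qquad \mathrm E_0g^2\le CV. \tag{10}$$

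Put $a=\varepsilon^{-1/4}/r$ and $\alpha=a\sqrt{T_2}$. Then $a\ell\le\alpha\le\varepsilon^{1/4}$ and $a\ell/r=\varepsilon^{3/4}$. Let $\mathcal L$ be the density of $N(0,I-a\Lambda)$ with respect to $N(0,I)$. Direct integration gives

$$\mathrm E_0\mathcal L^2=\prod(1-a^2\lambda_i^2)^{-1/2}\le(1-\alpha^2)^{-1/2},\qquad \mathrm E_0\mathcal L^3=\prod(1-3a^2\lambda_i^2+2a^3\lambda_i^3)^{-1/2}\le2,$$

and

$$\mathrm E_0\Big\{\mathcal L-1+\frac a2(y'\Lambda y-1)\Big\}^2=\mathrm E_0\mathcal L^2-1-\frac{\alpha^2}2\le\alpha^4 .$$

By (10) and the Cauchy-Schwarz inequality,

$$\mathrm E_0(g\mathcal L)\le\frac{8V}b-\frac a2\operatorname{Cov}_0(g,y'\Lambda y)+C\alpha^2\sqrt V. \tag{11}$$

We next bound the left side of (11) from below. The law $N(0,I-a\Lambda)$ is that of $y=\xi+\sqrt tZ$, where $t=1-a\ell\ge1/2$, $\xi_i=\sqrt{a(\ell-\lambda_i)}\,\zeta_i$, and $\zeta$ is a standard normal vector independent of $Z$. Let $A$ be the event $\xi'\Lambda\xi>rt$, and put $\pi(y)=\mathrm P(A\mid y)$. Outside $A$ we have $G(\xi,t)\ge0$. Hölder's inequality therefore gives

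$$\mathrm E_0(g\mathcal L)\ge\mathrm E_0(g\mathcal L\pi)\ge-(\mathrm E_0g^2)^{1/2}(\mathrm E_0\mathcal L^3)^{1/4}\,\mathrm P(A)^{1/4}.$$

On $A$ we have $a\ell\,\zeta'\Lambda\zeta>r/2$, and hence $\zeta'\Lambda\zeta-1>r/(4a\ell)$. Since $\mathrm E(\zeta'\Lambda\zeta-1)^4\le60T_2^2$, Markov's inequality gives $\mathrm P(A)^{1/4}\le C\alpha\ell/r$. Thus

$$\mathrm E_0(g\mathcal L)\ge-C\alpha\sqrt V\,\ell/r. \tag{12}$$

Now $\alpha\sqrt V=amT_2$ and $V/b=2\varepsilon^{1/4}amT_2$. So (11) and (12) yield $\operatorname{Cov}_0(g,y'\Lambda y)\le C\varepsilon^{1/4}mT_2$. The lemma follows, because $\Gamma=2mT_2(1+4V/b)-\operatorname{Cov}_0(g,y'\Lambda y)$. ∎

The covariance $\Gamma$ also controls the variance on the boundary. Let $(M,S)$ be given by Lemma 1 with $(\mu_0,t_0)=(0,1)$, and put

$$J=\mathrm E\Big\{|\nabla U(M,S)|^2+\frac S2\|\nabla^2U(M,S)\|_F^2\Big\}.$$

LEMMA 6. *Under Assumption 1, $J\ge(2-h)(1-C\varepsilon^{1/4})\,\Gamma^2/(2T_2)$.*

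PROOF. The functions

$$F_1=\operatorname{tr}(\Lambda\nabla^2U),\qquad F_2=\mu'\Lambda\nabla U+tF_1$$

solve the heat equation and equal $\Gamma$ at $(0,1)$. They are bounded on $\Theta\cap\{t\le1\}$, because $\delta$ is equivariant and the ellipsoid is compact. Optional stopping gives $\mathrm EF_1(M,S)=\mathrm EF_2(M,S)=\Gamma$. Hence, for any constant $z$,

$$(2-z)\Gamma=\mathrm E\{2M'\Lambda\nabla U+(2S-z)\operatorname{tr}(\Lambda\nabla^2U)\}.$$

By the Cauchy-Schwarz inequality and Lemma 1 (iii),

$$(2-z)^2\Gamma^2\le JT_2\Big\{4(1-h)+2\,\mathrm E\frac{(2S-z)^2}S\Big\}. \tag{13}$$

If $r>\varepsilon^{-1/4}$, take $z=0$. Then (13) gives $J\ge\Gamma^2/\{(1+h)T_2\}$, which suffices because $h<\varepsilon^{1/4}$.

If $r\le\varepsilon^{-1/4}$, then $\ell\le\sqrt\varepsilon$. The conditional mean of $W_1'\Lambda W_1$ given $(M,S)$ is $S/h$. By Jensen's inequality and the concavity of $\lambda\mapsto\log(1+2s\lambda)$,

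$$\mathrm E\frac hS\le\mathrm E\frac1{Z'\Lambda Z}=\int_0^\infty\prod(1+2s\lambda_i)^{-1/2}ds\le\int_0^\infty(1+2s\ell)^{-1/(2\ell)}ds=\frac1{1-2\ell}.$$

Take $z=h$. The expression in braces in (13) becomes $4-4h+2h\,\mathrm E(h/S)$, which is at most $2(2-h)/(1-2\ell)$. This gives the lemma in the second case. ∎

THEOREM 4. *Assume (1). There are absolute constants $\varepsilon_0,C>0$ such that, for all $n$, $\Lambda$ and $r$ with $\varepsilon=\lambda_nT/r^2\le\varepsilon_0$,*

$$\Big|R^*-b^2\Big\{1+(8+16b)\frac{T_2}{r^2}\Big\}\Big|\le C\varepsilon^{1/4}\,\frac{b^2T_2}{r^2}.$$

*The same estimate holds with $R^*$ replaced by the maximum risk of $\tilde\delta$.*

PROOF. Lemma 4 gives the upper bounds. For the lower bound we keep the normalization above, and write $u(0)=m+e$ and $V_1=(1-C\varepsilon^{1/4})V$. Since $\operatorname{Var}_0\delta\ge\Gamma^2/(2T_2)$, Lemma 5 applied to the risk at $(0,1)$ gives

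$$R^*\ge(b-e)^2+2V_1. \tag{14}$$

Next average (6) at $(M,S)$ with the weight $S/h$, which has mean one. By Jensen's inequality and Lemma 1,

$$R^*\ge\{u(0)/h-1\}^2+J/h .$$

Here $u(0)/h-1=b+(1+r)e$ and $(2-h)/h=1+2r$. Lemmas 5 and 6 therefore give

$$R^*\ge\{b+(1+r)e\}^2+2(1+2r)V_1. \tag{15}$$

Combine (14) and (15) with the weights $(1+r)/(2+r)$ and $1/(2+r)$. The terms linear in $e$ cancel, and

$$R^*\ge b^2+\frac{2(2+3r)}{2+r}V_1=b^2+(2+4b)V_1 .$$

Since $V=4b^2T_2/r^2$, this is the required bound. ∎

## 7. Special cases

We apply the results to three situations: (a) successive differences and splines, (b) $r\to\infty$, and (c) two polytopes.

### 7.1. The case (a): successive differences and splines

Let $n\ge2$, and suppose that $\sum_{i<n}(\mu_{i+1}-\mu_i)^2\le r\sigma^2$. The matrix of this form has $T=2(n-1)$, $T_2=6n-8$ and $\lambda_n<4$. The estimator in Theorem 1 (ii) is

$$\frac1{2(n-1)}\sum_{i=1}^{n-1}(y_{i+1}-y_i)^2,$$

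the estimator of [20] and [16]. For every $n\ge2$ and every $r>0$, any other estimator that is unbiased at $\mu=0$ has strictly larger maximum bias.

Without that side condition the minimax bias is $b=r/\{r+4(n-1)\}$. If $r/\sqrt n\to\infty$, Theorem 4 gives

$$R^*=b^2\Big[1+\{8+16b+o(1)\}\frac{6n-8}{r^2}\Big].$$

Similarly, let $\mu_i=f(x_i)$ at $n>q$ distinct design points, with $\int|f^{(q)}|^2\le r\sigma^2$. Then $y'\Lambda y$ is the value of this integral for the natural spline of degree $2q-1$ that interpolates the data. The least biased estimator is therefore a multiple of the roughness of the interpolating spline. This optimality concerns bias only, and does not imply a small risk when $r$ is small.

### 7.2. The case (b): $r\to\infty$

The three estimators in Theorem 1 have the limiting form $\sum\lambda_jy_j^2/(T+nx)$ of [7, § 5.2], with $nx=r/2$, $0$ and $r$ respectively. That form thus has an exact meaning at every finite $r$.

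In [7, § 5.2] the constant $x$ stays bounded, and the maximum risk grows like $r^2$. For fixed $\Lambda$, Theorem 4 shows that the minimax risk among all estimators is

$$R^*=1-\frac{4T}r+\frac{12T^2+24T_2}{r^2}+O(r^{-5/2}),$$

and that the quadratic estimator $\tilde\delta$ attains all three terms.

### 7.3. The case (c): the cube and the cross-polytope

Fix $c>0$. For the constraint $\max|\mu_i|\le c\sigma$, Proposition 1 applies with $a_n^2=2\log n/c^2$. For the constraint $\sum|\mu_i|\le c\sigma$, it applies with $a_n^2=2n^2/(\pi c^2)$. As $n\to\infty$ we obtain, respectively,

$$B^*\sim\frac{c^2}{4\log n}\qquad\text{and}\qquad B^*\sim\frac{\pi c^2}{4n^2}.$$

At $t=1$, the mean of $y'Qy$ is $\operatorname{tr}Q$ at the origin. Its average over the vertices is $(1+c^2)\operatorname{tr}Q$ for the cube and $(1+c^2/n)\operatorname{tr}Q$ for the cross-polytope. Every quadratic form therefore has maximum bias at least $c^2/(c^2+2)$ and $c^2/(c^2+2n)$, respectively. On these two sets nonquadratic estimators reduce the bias by factors of order at least $\log n$ and $n$, whereas on an ellipsoid they cannot reduce it at all.
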